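# A short proof of the approximation theorem for distributed robust games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Chen and Qi studied a game whose shared constraint has parameters in general convex sets. They replaced these sets by inscribed polyhedrons and bounded the ε for which the output of their distributed algorithm is an ε-generalized Nash equilibrium. Their argument uses angular metrics, a converse Lyapunov theorem, perturbed systems and a limit of polyhedrons. We prove the theorem without these tools and under the same assumptions. We move the approximate equilibrium toward a Slater point until it is feasible, and then compare two variational inequalities. The comparison functions are explicit, and the resulting estimate does not depend on the number of facets. The same argument gives a profile that satisfies every uncertain constraint, with ε linear in the Hausdorff errors.

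**Keywords.** Robust game; Variational inequality; Polyhedral approximation; ε-generalized Nash equilibrium.

## 1 Introduction

When players compete for a common resource, their feasible sets are coupled, and the usual solution concept is the generalized Nash equilibrium (GNE) [1]. If the coupling coefficients are uncertain, robust optimization [2] asks that the constraint hold for all their possible values.

For polyhedral uncertainty, linear programming duality turns this requirement into finitely many linear constraints, and distributed algorithms are available [3, 4]. For general convex uncertainty, Chen, Ming, Hong and Yi [5] obtained an ε-GNE by approximation. Xu, Chen and Qi [6] then estimated ε, assuming only strict monotonicity. That result, [6, Theorem 5.4], is the subject of this paper.

The original proof, which is the only one we know, is indirect. It matches the facets of two polyhedrons and compares their normals in an angular metric, using a geometric lemma from [7]. It then treats one algorithm as a perturbation of the other, applies a converse Lyapunov theorem and an ultimate bound, and lets one polyhedron tend to the uncertainty set.

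In this work, we compare the approximate game directly with the exact one. The uncertainty sets enter only through their support functions, which differ on unit vectors by at most the Hausdorff distance. One convex combination and one chain of three inequalities then bound the distance between the equilibria. No lemma of [5–7] is used. The convergence of trajectories is a separate result [6, Theorem 4.4], which we neither use nor reprove.

The ingredients are classical. Moving toward a Slater point is Robinson's error-bound argument [8], recently used for games in [9, Lemma 8]. Comparing variational inequalities on nearby sets goes back to Mosco [10] and Falk [11]. The closest arguments for games are those of Jacquot and Wan [12] and Jacquot et al. [13], which assume strong monotonicity. Bounding a positive definite function below by a class-$\mathcal K$ function is standard [14, Lemma 4.3]. The Lipschitz step that converts a distance into a value of ε is taken from [6, 7]. Our contribution is to show that these ingredients suffice.

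Section 2 collects three textbook facts, Section 3 describes the game, and Section 4 recalls the algorithm. Section 5 contains the theorem, Section 6 examines an example, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for projection onto a closed convex set $K$, $[\cdot]^+$ for the componentwise positive part, and $H$ for the Hausdorff metric. A class-$\mathcal K_\infty$ function is a continuous increasing bijection of $[0,\infty)$. The Laplacian $L$ of a connected undirected graph on $N$ nodes has kernel $\operatorname{span}(\mathbf 1_N)$ and image $\mathbf 1_N^\perp$.

A point $x\in K$ solves $\mathrm{VI}(K,F)$ if $F(x)^{\mathrm T}(y-x)\ge0$ for every $y\in K$. For closed convex $K$, this is equivalent to $x=\Pi_K(x-F(x))$. The map $F$ is strictly monotone if $(F(x)-F(y))^{\mathrm T}(x-y)>0$ whenever $x\ne y$. We use the following facts.

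**(F1)** If $K$ is nonempty, compact and convex, and $F$ is continuous and strictly monotone on $K$, then $\mathrm{VI}(K,F)$ has exactly one solution [1, Corollary 2.2.5 and Theorem 2.3.3].

**(F2)** (Linear programming duality.) If $\{\omega: A\omega\le d\}$ is nonempty and bounded, then for every $x$,
$$\max\{\omega^{\mathrm T}x: A\omega\le d\}=\min\{d^{\mathrm T}\sigma:\sigma\ge0,\ A^{\mathrm T}\sigma=x\}.$$

**(F3)** (Multiplier rule [15, Sections 8.3–8.4].) Let $\Omega$ be convex, and let $f,\varphi$ be affine functions with $\varphi<0$ somewhere on $\Omega$. A point $z\in\Omega$ with $\varphi(z)\le0$ minimizes $f$ on $\Omega\cap\{\varphi\le0\}$ if and only if it minimizes $f+\ell\varphi$ on $\Omega$ for some $\ell\ge0$ with $\ell\varphi(z)=0$.

## 3 Problem Formulation

Player $i\in\{1,\dots,N\}$ has an action set $\Theta_i\subseteq\mathbb R^n$, a cost $J_i$, and a nonempty compact convex uncertainty set $\mathcal M_i\subseteq\mathbb R^n$. Put $\Theta=\prod_i\Theta_i$. The worst-case load and the feasible set are
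$$s_{\mathcal M}(x)=\sum_{i=1}^N\max_{\omega_i\in\mathcal M_i}\omega_i^{\mathrm T}x_i,\qquad \mathcal X=\{x\in\Theta:s_{\mathcal M}(x)\le b\}.$$
Given the actions $x_{-i}$ of the others, player $i$ solves
$$\min_{y_i} J_i(y_i,x_{-i})\quad\text{subject to}\quad y_i\in\mathcal X_i(x_{-i})=\{y_i:(y_i,x_{-i})\in\mathcal X\}.\tag{1}$$

For $x,w\in\Theta$, define
$$E_i(x,w)=\sup\{J_i(x)-J_i(y_i,x_{-i}):y_i\in\mathcal X_i(w_{-i})\},$$
with $\sup\emptyset=-\infty$. This is the most that player $i$ can gain at $x$ by an action that is feasible against $w$.

**Definition 3.1.** A profile $x\in\Theta$ is an *ε-GNE* of (1) if $E_i(x,x)\le\varepsilon$ for all $i$. It is a *feasible ε-GNE* if also $x\in\mathcal X$.

**Remark 3.1.** The definition in [6] does not require $x\in\mathcal X$, although the discussion of the worst case there suggests it. Also, the last step of the proof in [6] uses deviations that are feasible against the exact equilibrium. Theorem 5.3 covers each of these readings.

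**Assumption 3.1.**

- Each $\Theta_i$ is compact and convex, and some $\bar x\in\Theta$ has $\gamma:=b-s_{\mathcal M}(\bar x)>0$.
- Each $J_i$ is $\varsigma_i$-Lipschitz on $\Theta$, with $\varsigma_i>0$, and differentiable in $x_i$. The pseudo-gradient $F=(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$ is continuous and strictly monotone on $\Theta$.
- The communication graph, with Laplacian $L$, is undirected and connected.

These are the hypotheses of [6, Assumption 3.1], except that $\bar x$ need not lie in the relative interior of $\Theta$. The strict inequality required there for every choice of parameters gives $\gamma>0$ by compactness.

Monotonicity of $F$ makes $J_i(\cdot,x_{-i})$ convex on $\Theta_i$, so
$$J_i(x)-J_i(y_i,x_{-i})\le F(x)^{\mathrm T}\big(x-(y_i,x_{-i})\big)\qquad(x\in\Theta,\ y_i\in\Theta_i).\tag{2}$$
A *variational GNE* of (1) in the worst case is a solution $x^*$ of $\mathrm{VI}(\mathcal X,F)$. By (2), it satisfies $E_i(x^*,x^*)\le0$.

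## 4 Algorithm Design

This section recalls the algorithm of [6] and identifies its equilibria.

Player $i$ chooses an inscribed polyhedron
$$\mathcal P_i=\{\omega:A_i\omega\le d_i\},\qquad A_i\in\mathbb R^{q_i\times n}.$$
We use only that $\emptyset\ne\mathcal P_i\subseteq\mathcal M_i$. Define $s_{\mathcal P}$ and $\mathcal X_{\mathcal P}$ by replacing $\mathcal M_i$ with $\mathcal P_i$. The functions $s_{\mathcal P}\le s_{\mathcal M}$ are convex and continuous, so both feasible sets are compact and convex, and
$$\bar x\in\mathcal X\subseteq\mathcal X_{\mathcal P}.\tag{3}$$
By (F1), $\mathrm{VI}(\mathcal X,F)$ and $\mathrm{VI}(\mathcal X_{\mathcal P},F)$ have unique solutions. We denote them by $x^*$ and $x^{\mathcal P}$, respectively.

The algorithm uses extended actions $z_i=(x_i,\sigma_i)$ in
$$\Omega_i=\{(x_i,\sigma_i)\in\Theta_i\times\mathbb R_+^{q_i}:A_i^{\mathrm T}\sigma_i=x_i\},\qquad\Omega=\prod_i\Omega_i.$$
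Let $g(z)$ have blocks $(\nabla_{x_i}J_i(x),0_{q_i})$, let $Bz=(d_i^{\mathrm T}\sigma_i)_{i=1}^N$, and choose $\mathbf b\in\mathbb R^N$ with $\mathbf 1_N^{\mathrm T}\mathbf b=b$. Algorithm 1 of [6] is
$$
\begin{aligned}
\dot z&=\Pi_\Omega\big(z-g(z)-B^{\mathrm T}\lambda\big)-z,\\
\dot\lambda&=[\lambda+Bz-\mathbf b-L\lambda-L\zeta]^+-\lambda,\\
\dot\zeta&=L\lambda.
\end{aligned}\tag{4}
$$

The next lemma corresponds to [6, Lemma 4.3]. It is proved in Appendix A.

**Lemma 4.1.** *Under Assumption 3.1, system (4) has an equilibrium, and the $x$-component of every equilibrium is $x^{\mathcal P}$.*

## 5 Equilibrium Analysis

We now compare $x^{\mathcal P}$ with $x^*$. Fix positive constants
$$R_i\ge\max_{x_i\in\Theta_i}\|x_i\|,\qquad D\ge\operatorname{diam}\Theta,\qquad G\ge\max_{x\in\Theta}\|F(x)\|,\qquad\kappa=GD/\gamma.$$
The approximation error is measured by the single number
$$\eta=\sum_{i=1}^NR_ih_i,\qquad h_i=H(\mathcal P_i,\mathcal M_i).$$

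The first lemma restores feasibility by a short step toward $\bar x$.

**Lemma 5.1.** *Under Assumption 3.1, the profile*
$$\hat x=\frac{\gamma x^{\mathcal P}+\eta\bar x}{\gamma+\eta}$$
*belongs to $\mathcal X$ and satisfies $\|\hat x-x^{\mathcal P}\|\le D\eta/\gamma$.*

To quantify strict monotonicity, put
$$W(x)=(F(x)-F(x^*))^{\mathrm T}(x-x^*),\qquad
\alpha(t)=\frac tD\min_{x\in\Theta}\Big\{W(x)+\big[t-\|x-x^*\|\big]^+\Big\}.\tag{5}$$
Neither function depends on the polyhedrons.

**Lemma 5.2.** *Under Assumption 3.1, $\alpha$ is of class $\mathcal K_\infty$, and*
$$\alpha(\|x^{\mathcal P}-x^*\|)\le W(x^{\mathcal P})\le\kappa\eta.$$

These lemmas give [6, Theorem 5.4] in the following form.

**Theorem 5.3.** *Let Assumption 3.1 hold.*

*(i) Game (1) has exactly one variational GNE $x^*$ in the worst case.*

*(ii) The profile $x^{\mathcal P}$ given by any equilibrium of (4) is an ε-GNE of (1), and the profile $\hat x$ that it induces is a feasible ε-GNE. More precisely, for every $i$,*
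$$E_i(x^{\mathcal P},x^{\mathcal P})\le0,\tag{6a}$$
$$E_i(x^{\mathcal P},x^*)\le2\varsigma_i\,\alpha^{-1}(\kappa\eta),\tag{6b}$$
$$E_i(\hat x,\hat x)\le(2\varsigma_i+G)D\eta/\gamma.\tag{6c}$$

*(iii) Fix any $r>0$, $\mu\in(0,1)$, $\nu_i>0$, and class-$\mathcal K_\infty$ functions $\alpha_1\le\alpha_2$ and $\alpha_4$. There are a class-$\mathcal K_\infty$ function $\alpha_3\le\alpha$ and constants $c_i>0$, all independent of the polyhedrons, such that each right-hand side in (6) is at most*
$$2\varsigma_i\,\alpha_1^{-1}\!\left(\alpha_2\!\left(\alpha_3^{-1}\!\left(\frac{\delta\,\alpha_4(r)}{\mu}\right)\right)\right),\qquad
\delta=r\sum_{j=1}^N\frac{q_jc_j}{\sqrt{\dfrac{2}{h_j\nu_j}-1}}.\tag{7}$$

Formula (7) is the bound of [6], where $\nu_j$ is a curvature constant of $\mathcal M_j$. It is defined when all $h_j\nu_j<2$, and a term with $h_j=0$ is read as zero. The bounds (6) need no such restriction.

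**Remark 5.4.** In [6], the functions $\alpha_1,\dots,\alpha_4$ are taken from a Lyapunov function of the full state $y$, satisfying $\dot V\le-\alpha_3(\|y-y^*\|)$ near an equilibrium $y^*$. That inequality cannot hold as written. Adding a small multiple of $\mathbf 1_N$ to $\zeta$ gives another equilibrium, at which $\dot V=0$. The functions must therefore be supplied in another way, as in (iii). For Definition 3.1 itself, (6a) gives the bound (7) whichever functions are used.

The choice $\alpha_1(t)=\alpha_2(t)=t^2/2$ and $\alpha_4(t)=t$ keeps their Lyapunov meaning. Take $V=\frac12\|x-x^*\|^2$ and the gradient play $\dot x\in-F(x)-\mathcal N_{\mathcal X}(x)$ of the exact game, where $\mathcal N_{\mathcal X}$ is the normal cone. Then $\|\nabla V\|=\alpha_4(\|x-x^*\|)$ and
$$\dot V\le-F(x)^{\mathrm T}(x-x^*)\le-W(x)\le-\alpha_3(\|x-x^*\|).$$

**Remark 5.5.** If $F$ is strongly monotone with constant $m_0$, then $W(x)\ge m_0\|x-x^*\|^2$. Lemma 5.2 then gives $\|x^{\mathcal P}-x^*\|\le\sqrt{\kappa\eta/m_0}$.

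## 6 Numerical example

We illustrate the estimates on a game that can be solved in closed form. Take $N=1$, $n=2$ and $b=1$. Let $\mathcal M_1$ and $\Theta$ be the discs of radii $1$ and $2$ about the origin, and let $J_1(x)=\frac12\|x-a\|^2$ with $\|a\|=2$. Then $\mathcal X$ is the unit disc and $x^*=a/2$.

For $q\ge4$, put $\tau=\tan(\pi/q)$ and choose orthonormal coordinates in which $a=(\sqrt{4-\tau^2},\tau)$. Let $\mathcal P_1$ be the regular inscribed $q$-gon with a vertex at $(1,0)$, so that $h_1=2\sin^2(\pi/(2q))$.

The set $\mathcal X_{\mathcal P}$ is a circumscribed $q$-gon with a vertex at $(1,\tau)$. It lies in the half-plane of points with first coordinate at most $1$, and $(1,\tau)$ is the projection of $a$ onto that half-plane. Hence $x^{\mathcal P}=(1,\tau)$. Table 1 evaluates these formulas with $\nu_1=1$.

**Table 1.** Approximation by regular polygons.

| $q$ | 4 | 8 | 16 | 32 |
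|---|---|---|---|---|
| $h_1$ | 0.293 | 0.076 | 0.019 | 0.005 |
| $\lVert x^{\mathcal P}-x^*\rVert$ | 0.518 | 0.208 | 0.100 | 0.049 |
| $\delta/(rc_1)$ | 1.657 | 1.591 | 1.576 | 1.572 |

The example shows three things.

1. Since $\|x^{\mathcal P}\|>1$, the output of (4) can violate the worst-case constraint. If feasibility is required, a correction such as $\hat x$ is necessary.
2. Since $\|x^{\mathcal P}-x^*\|\ge\tau/2\ge\sqrt{h_1/2}$, the exponent $1/2$ in Remark 5.5 cannot be improved.
3. Since $\delta/(rc_1)=q\tan(\pi/(2q))\ge\pi/2$, the bound (7) with fixed constants does not tend to zero as $q\to\infty$. The bounds (6) do, because $\eta=O(q^{-2})$.

## 7 Conclusion

The approximation theorem of [6] follows from a comparison of support functions, a step toward a Slater point, and strict monotonicity. The argument needs no information about facets, curvature or trajectories. It also gives bounds that vanish with the Hausdorff errors, and an approximate equilibrium that is feasible in the worst case.

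## Appendix A. Proof of Lemma 4.1

Put $\varphi(z)=\mathbf 1_N^{\mathrm T}Bz-b$ and $\Xi=\{z\in\Omega:\varphi(z)\le0\}$. By (F2), the minimum of $\varphi$ over the points of $\Omega$ with a given $x$-component $x\in\Theta$ is $s_{\mathcal P}(x)-b$. Hence the $x$-components of points of $\Xi$ form exactly $\mathcal X_{\mathcal P}$, and $\varphi<0$ at some point with $x$-component $\bar x$.

Since $g(z)^{\mathrm T}(z'-z)=F(x)^{\mathrm T}(x'-x)$, the solutions of $\mathrm{VI}(\Xi,g)$ are the points of $\Xi$ with $x$-component $x^{\mathcal P}$. In particular, solutions exist.

Reading (4) from the last line to the first, $(z,\lambda,\zeta)$ is an equilibrium exactly when the following hold:

- $\lambda=\ell\mathbf 1_N$ for a scalar $\ell$.
- $\ell\ge0$, and the vector $u=Bz-\mathbf b-L\zeta$ satisfies $u\le0$ and $\ell u=0$.
- $z$ minimizes $z'\mapsto g(z)^{\mathrm T}z'+\ell\varphi(z')$ on $\Omega$.

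As $\zeta$ varies, $u$ ranges over all vectors with $\mathbf 1_N^{\mathrm T}u=\varphi(z)$. So a suitable $\zeta$ exists if and only if $\varphi(z)\le0$ and $\ell\varphi(z)=0$. For sufficiency, take $u=\varphi(z)\mathbf 1_N/N$. By (F3), $z$ is therefore part of an equilibrium if and only if it solves $\mathrm{VI}(\Xi,g)$. ∎

## Appendix B. Proof of Lemma 5.1

Every point of $\mathcal M_i$ is within $h_i$ of a point of $\mathcal P_i$. By the Cauchy–Schwarz inequality,
$$s_{\mathcal M}(x^{\mathcal P})\le s_{\mathcal P}(x^{\mathcal P})+\sum_ih_i\|x_i^{\mathcal P}\|\le b+\eta.$$
Convexity gives $\hat x\in\Theta$ and
$$s_{\mathcal M}(\hat x)\le\frac{\gamma(b+\eta)+\eta(b-\gamma)}{\gamma+\eta}=b.$$
Finally, $\|\hat x-x^{\mathcal P}\|=\frac{\eta}{\gamma+\eta}\|\bar x-x^{\mathcal P}\|\le D\eta/\gamma$. ∎

## Appendix C. Proof of Lemma 5.2

Since $x^*\in\mathcal X_{\mathcal P}$ and $\hat x\in\mathcal X$, the two variational inequalities give
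$$F(x^{\mathcal P})^{\mathrm T}(x^*-x^{\mathcal P})\ge0,\qquad F(x^*)^{\mathrm T}(\hat x-x^*)\ge0.$$
Using them in this order, and then Lemma 5.1, we obtain
$$W(x^{\mathcal P})\le F(x^*)^{\mathrm T}(x^*-x^{\mathcal P})\le F(x^*)^{\mathrm T}(\hat x-x^{\mathcal P})\le\kappa\eta.$$

Let $m(t)$ be the minimum in (5), which is attained by compactness. Each function of $t$ inside the minimum is nondecreasing and $1$-Lipschitz, so $m$ is too. For $t>0$, the two nonnegative summands cannot both vanish, because $W(x)=0$ only at $x=x^*$. Thus $m(t)>0$ for $t>0$, and $\alpha(t)=t\,m(t)/D$ is of class $\mathcal K_\infty$.

For any $x\in\Theta$, taking $t=\|x-x^*\|\le D$ gives $\alpha(t)\le m(t)\le W(x)$. The case $x=x^{\mathcal P}$ completes the proof. ∎

## Appendix D. Proof of Theorem 5.3

(i) The set $\mathcal X$ is nonempty, compact and convex, so (F1) applies.

(ii) By Lemma 4.1, every equilibrium of (4) gives the profile $x^{\mathcal P}$. Let $w\in\Theta$ and $y_i\in\mathcal X_i(w_{-i})$. Then $(y_i,w_{-i})\in\mathcal X_{\mathcal P}$ by (3). Inequality (2) and the variational inequality for $x^{\mathcal P}$ give
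$$J_i(x^{\mathcal P})-J_i(y_i,x^{\mathcal P}_{-i})\le F(x^{\mathcal P})^{\mathrm T}\big(x^{\mathcal P}-(y_i,x^{\mathcal P}_{-i})\big)\le F(x^{\mathcal P})^{\mathrm T}\big((y_i,w_{-i})-(y_i,x^{\mathcal P}_{-i})\big).$$
Hence $E_i(x^{\mathcal P},w)\le G\|w-x^{\mathcal P}\|$. Taking $w=x^{\mathcal P}$ proves (6a).

The Lipschitz property of $J_i$ gives $E_i(x,w)\le E_i(x',w)+2\varsigma_i\|x-x'\|$ for all $x,x',w\in\Theta$. Since $E_i(x^*,x^*)\le0$ and $E_i(x^{\mathcal P},\hat x)\le G\|\hat x-x^{\mathcal P}\|$, it follows that
$$E_i(x^{\mathcal P},x^*)\le2\varsigma_i\|x^{\mathcal P}-x^*\|,\qquad E_i(\hat x,\hat x)\le(2\varsigma_i+G)\|\hat x-x^{\mathcal P}\|.$$
Lemma 5.2 now gives (6b), and Lemma 5.1 gives (6c) together with $\hat x\in\mathcal X$.

(iii) Set
$$\beta=\min_i\frac{2\varsigma_iG}{2\varsigma_i+G},\qquad\alpha_3(t)=\min\{\alpha(t),\beta t\},\qquad c_i=\frac{\kappa R_i}{r\,\alpha_4(r)\,\nu_i}.$$
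Then $\alpha_3^{-1}(s)=\max\{\alpha^{-1}(s),s/\beta\}$, so each right-hand side in (6) is at most $2\varsigma_i\alpha_3^{-1}(\kappa\eta)$.

For $0<t<2$, the inequality $t(2-t)\le1$ gives $t\le(2/t-1)^{-1/2}$. Applying this with $t=h_j\nu_j$, and using $q_j\ge1$ and $\mu<1$, we obtain
$$\kappa\eta=r\,\alpha_4(r)\sum_jc_jh_j\nu_j\le\frac{\delta\,\alpha_4(r)}{\mu}.$$
Since $\alpha_1^{-1}(\alpha_2(s))\ge s$ for all $s\ge0$, the bound (7) follows. ∎
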